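# Undecidability of Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of the policy improvement lemma for memoryless stochastic policies in partially observable Markov decision processes (POMDPs), in exact arithmetic. For every rational discount factor in $(0,1)$ we construct one POMDP, with four actions and at most three world states per observation, in which policy iteration simulates arbitrary programs, however the maximal improvements are chosen. Its limit reward cannot be approximated from the initial policy, and every lower semicomputable number in $[0,1]$ is the limit from some rational initial policy. With two world states per observation it is already undecidable whether improvement steps can lead to an optimal policy. We also show that the limit reward of bounded policy iteration is uncomputable for a one-node controller, even if the initial policy is slightly perturbed. Our main tool is a realization of prescribed linear inequalities as policy improvement cones.

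## 1 Introduction

We ask how far an agent can get by repeatedly improving its policy, and how the answer depends on its uncertainty about the world state.

In a Markov decision process (MDP), repeated improvement is Howard's policy iteration [8]. It ends at an optimal policy, after polynomially many steps when the discount factor is fixed [17]. Montúfar and Rauh [12] described the corresponding step for memoryless policies in POMDPs. Each world state consistent with an observation contributes one linear inequality, and any policy change in the resulting cone is at least as good in every state. Bounded policy iteration, due to Poupart and Boutilier [14] and developed further in [3,7], improves finite-state controllers by a linear program over inequalities of the same kind.

These methods are known to get stuck at suboptimal policies. One might still expect to be able to compute where they lead, or to recognize when little is left to gain. Such a test exists when the controller is allowed to grow [6]. Moreover, optimizing over memoryless policies is a semialgebraic problem [13], which is NP-hard but lies in PSPACE [16]. The classical undecidability results for POMDPs concern policies with unbounded memory [10].

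We show that this expectation fails. With three world states per observation, the cones can confine all improvement sequences to the run of an arbitrary program, and force policy iteration to carry it out. With two world states per observation, both the reachability of an optimal policy and the limit of a natural extension of Howard's rule are undecidable. With one, policy iteration always finds an optimal policy, so this threshold is sharp. We also treat bounded policy iteration, on runs where every step is a strict improvement in every world state.

The closest earlier result that we know is that of Fearnley and Savani [4], who showed that predicting the course of a policy iteration rule for MDPs is PSPACE-complete. Those runs are finite. Turing completeness has been shown for no-regret learning in games [1], where no common objective has to increase. We use two established ideas: simulating counter machines by piecewise linear dynamics [2,9], and by Petri nets with inhibitor arcs [5]. Our contribution is to make improvement cones enforce such simulations.

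## 2 Policy Iteration for POMDPs

A POMDP $(W,S,A,\alpha,\beta,R)$ has finite sets of world states, sensor states and actions, kernels $\alpha\colon W\times A\to\Delta_W$ and $\beta\colon W\to\Delta_S$, and a reward $R\colon W\times A\to\mathbb R$. A policy is a kernel $\pi\colon S\to\Delta_A$. Its value functions are determined by

$$Q^\pi(w,a)=R(w,a)+\gamma\sum_{w'}\alpha(w'|w,a)V^\pi(w'),\qquad V^\pi(w)=\sum_{s,a}\beta(s|w)\pi(a|s)Q^\pi(w,a).$$

Its reward from the start distribution $\mu$ is $\mathcal R^\gamma_\mu(\pi)=(1-\gamma)\sum_w\mu(w)V^\pi(w)$. Let $W_s=\{w:\beta(s|w)>0\}$. We call $\max_s|W_s|$ the *ambiguity*.

The *gains* of a step from $\pi$ to $\pi'$ are

$$\epsilon_{s,w}=\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(w,a),\qquad s\in S,\ w\in W_s .$$

The policy improvement cone $L^\pi$ consists of those $\pi'$ whose gains are all nonnegative.

**Lemma 1** ([12, Lemma 4])**.** *If $\pi'\in L^\pi$, then $V^{\pi'}(w)-V^\pi(w)\ge\sum_{s:\,w\in W_s}\beta(s|w)\epsilon_{s,w}\ge0$ for all $w$.*

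**Definition 1.** An *improvement sequence* is a sequence of policies with $\pi_{t+1}\in L^{\pi_t}$. An infinite one is a *policy iteration* if every step is maximal: no element of $L^{\pi_t}$ has all gains at least as large as those of $\pi_{t+1}$ and one gain larger.

The cone is a product over sensor states, so a step is maximal exactly when it is maximal at each sensor state. For MDPs this is Howard's algorithm.

We also consider two particular rules. The *sum rule* maximizes the sum of the gains over $L^{\pi_t}$, and is a policy iteration. The *max–min rule*, for a single sensor state, maximizes the smallest gain. This is the linear program of [14] for a controller with one node.

Fix a rational $\gamma\in(0,1)$. In each statement below the POMDP is fixed, and only the initial policy depends on the input. The POMDP has rational data and a deterministic sensor. It comes with a point mass $\mu$ such that $\mathcal R=\mathcal R^\gamma_\mu$ has minimum $0$ and maximum $1$.

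**Theorem 1.** *There is a POMDP with four actions and ambiguity three with the following property. Given a program that prints rationals in $[0,1]$, let $\rho$ be their supremum, or $0$ if it prints nothing. One can compute from the program a rational policy $\pi_0$ such that*

*(a) every improvement sequence from $\pi_0$ satisfies $\mathcal R(\pi_t)\le\rho$ for all $t$;*

*(b) every policy iteration from $\pi_0$ satisfies $\mathcal R(\pi_t)\to\rho$, and reaches an optimal policy in finitely many steps if the program prints $1$.*

**Theorem 2.** *There is a POMDP with four actions and ambiguity two with the following property. From a Turing machine one can compute a rational policy $\pi_0$ such that some finite improvement sequence from $\pi_0$ reaches reward $1$ if the machine halts, and all improvement sequences from $\pi_0$ stay at reward $0$ otherwise.*

**Theorem 3.** *(a) For rational $\delta\in(0,\frac14]$ there is a POMDP with one sensor state with the following property. From a Turing machine one can compute a rational policy and a neighborhood of it such that, from any policy in the neighborhood, the max–min rule has strictly positive gains in all world states at all steps. Its limit reward is at least $1-\delta$ if the machine halts, and at most $\delta$ otherwise.*

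*(b) There is a POMDP of ambiguity two with the following property. From a Turing machine one can compute a rational policy from which the sum rule has limit reward $1$ if the machine halts, and $0$ otherwise.*

Apply Theorem 1 to programs that print $1$ when a given machine halts. It follows that, in the POMDPs of Theorems 1 and 3, no computable stopping rule guarantees a reward within $\frac14$ of the limit.

*Remark 1.* The numbers $\rho$ in Theorem 1 are the lower semicomputable numbers in $[0,1]$, which include noncomputable ones. Conversely, for rational data, the supremum of the rewards reachable by improvement sequences is always lower semicomputable. Indeed, whether $t$ steps can exceed a given rational is decidable [15]. Theorem 1 therefore determines exactly which suprema in $[0,1]$ occur. The optimal reward, by contrast, is always algebraic.

*Remark 2.* The POMDPs are specially constructed, and we make no claim about generic ones. Theorems 1, 2 and 3(b) use steps in which some gains are zero, as the closed cone $L^\pi$ permits. Theorem 3(a) avoids this, at the price of a large fixed ambiguity.

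Section 3 provides the common tool. The three theorems are proved in Sections 4, 5 and 6, and transferred to average rewards in Section 7.

## 3 Improvement Cones from Circuits

**Definition 2.** A *circuit* on $S$ and $A$ is a list of nodes $w=1,\dots,M$. Node $w$ has a sensor state $s(w)$ and, for each action $a$, a rational affine function $f_w(a;v_1,\dots,v_{w-1})$. Under a policy $\pi$ its *output* is defined recursively by

$$v_w=\sum_a\pi(a|s(w))\,f_w(a;v_1,\dots,v_{w-1}).$$

Its *gain* in a step to $\pi'$ is $\sum_a(\pi'-\pi)(a|s(w))f_w(a;v_1,\dots,v_{w-1})$, with the outputs taken under $\pi$. A node is a *source* if $f_w$ depends only on $a$. Sources are listed first.

**Lemma 2 (Realization).** *For every circuit there is a rational POMDP with $W=\{0,\dots,M\}$ in which each state $w\ge1$ is observed as $s(w)$, and its gain is a fixed multiple $\sigma_w>0$ of the gain of node $w$. Moreover:*

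1. *Sources have $\sigma_w=1$ and $(1-\gamma)V^\pi(w)=v_w$.*
2. *State $0$ can be given either a new sensor state and gain zero, or the sensor state of node $1$ and half its gain.*
3. *If all $f_w$ involve only outputs of sources, the other nodes can be given a common factor, equal to any sufficiently small rational $\sigma>0$.*

*Proof.* Make each source absorbing with reward $f_w(a)$. Make state $0$ absorbing with reward $0$ or $f_1(a)/2$. This gives the first two items.

Put $U_w=V^\pi(w)-V^\pi(0)$, so that $V^\pi(0)$ equals $0$ or $U_1$. We maintain that $v_w$ is a rational affine function of $U_1,\dots,U_w$, with coefficients independent of $\pi$. This holds for the sources. For a later node we can therefore write $f_w(a;v)=f^0(a)+\sum_{j=1}^{w-1}f^j(a)U_j$. Set

$$R(w,a)=\sigma_wf^0(a),\qquad \alpha(j|w,a)=\frac1w+\frac{\sigma_w}{\gamma}f^j(a)\quad(1\le j<w),$$

and send the remaining probability to state $0$. For small $\sigma_w$ these are probabilities, and

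$$Q^\pi(w,a)=\sigma_wf_w(a;v)+\frac\gamma w\sum_{j=0}^{w-1}V^\pi(j).$$

The last term does not depend on $a$, so the gain is as claimed. Averaging over $a$ expresses $v_w$ through $U_1,\dots,U_w$. In the third item the coefficients $f^j$ do not depend on earlier choices of the factors, so one small $\sigma$ serves for all nodes. ∎

In Sections 4 and 5 we take $A=\{0,1\}^2$. A sensor state then carries two *coordinates*, $x=C\Pr(a_1=1)$ and $r=\Pr(a_2=1)$, where $C>0$ is a rational constant. They range over the whole rectangle $[0,C]\times[0,1]$. We write $dx$ and $dr$ for their increments in a step, and specify nodes by their gains.

For example, if $b$ is affine in earlier outputs, the node with gain $b\,dr-dx$ has $f(a)=ba_2-Ca_1$ and output $br-x$. Coefficients such as $b$ are always evaluated before the step.

## 4 Counter Machines from Policy Improvement

**The program.** Counter machines can carry out any computation [11]. Fix one which, on input $n$, runs through stages $j=0,1,\dots$, keeping an additional register $P=2^{-j}$. In stage $j$ it does the following.

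- It simulates program number $n$ for $j$ steps.
- It rounds the largest number printed so far (or $0$) down to a multiple $\rho_j$ of $2^{-j}$.
- It executes a distinguished line, *pay*, exactly $2^j(\rho_j-\rho_{j-1})$ times, where $\rho_{-1}=0$.
- It halves $P$.

If each execution of *pay* pays the current value of $P$, the total paid after stage $j$ is $\rho_j$, and $\rho_j\uparrow\rho$.

We store each counter in a pair of registers $(Z_i,Z_{i'})$, as $\log_2(Z_i/Z_{i'})$. An increment halves $Z_{i'}$. A decrement, which is only applied to a positive counter, halves $Z_i$. A test asks whether $Z_i=Z_{i'}$. After either outcome we halve $Z_{i'}$ and then $Z_i$, so that $Z_i\ge Z_{i'}$ always holds. All registers start at $1$, except the input register, which starts at $2^{-n}$.

Each line now *handles* one register: the one it halves, $Z_i$ for a test, and $P$ for *pay*. Summed over all executions of a line, the values of the handled register total at most $2$, and at most $1$ for *pay*.

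We add a control register with initial value $1$, and give each register its own *places*. The control register has places $q,q^1,q^2$ for each line $q$. Every other register has a home place, and a place $\mathrm{away}_q$ for each line $q$ that handles it. A *position* assigns one place to each register. A line $q$ with successor $q'$ is executed by five *moves* between positions:

| Move | Register | From | To | Value multiplied by |
|---|---|---|---|---|
| 1 | control | $q$ | $q^1$ | $1/2$ |
| 2 | handled | home | $\mathrm{away}_q$ | $1$ |
| 3 | control | $q^1$ | $q^2$ | $1/2$ |
| 4 | handled | $\mathrm{away}_q$ | home | $1/2$ for a halving line, otherwise $1$ |
| 5 | control | $q^2$ | $q'$ | $1/2$ |

For a test, the place $q^2$ and moves 3–5 come in two versions, *equal* and *unequal*. A move $e$ has an origin $o(e)$, a destination $o'(e)$ and a factor $\lambda_e$. It is determined by the two positions it joins, and no move is the reverse of another. Two moves leave the same position only if they are the two versions of move 3.

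**The circuit.** Give each move $e$ a sensor state with coordinates $(x_e,r_e)\in[0,C_e]\times[0,1]$. Denote move 2 of *pay* by $*$. Take $C_*=1$, and $C_e=4$ otherwise. The *content* of a place $p$ is

$$z_p=z^0_p-\sum_{o(e)=p}x_e+\sum_{o'(e)=p}\lambda_ex_e ,$$

where $z_p^0=1$ for the places of the initial position and $z^0_p=0$ for the others. From now on $Z_i$ denotes the total content of the places of register $i$.

Give each test line $q$, on the pair $(Z_i,Z_{i'})$, a further sensor state. It has one coordinate $\phi\in[0,1]$, the *flag*, and two nodes with gains

$$h\,d\phi,\qquad g\,d\phi,\qquad\text{where } h=z_{q^1},\quad g=z_{\mathrm{away}_q}-\tfrac32Z_{i'}. \tag{1}$$

The first of these has output $h\phi$.

Put $b_e=z_{o(e)}$. Let $c_e$ be the total content of all places that occur in neither of the two positions joined by $e$. For three moves of a test line we add a term to $c_e$:

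- $h\phi$ for move 2;
- $Z_i-Z_{i'}$ for the equal version of move 3;
- $h(1-\phi)$ for the unequal version of move 3.

The sensor state of $e$ has three nodes, with gains

$$dx_e,\qquad b_e\,dr_e-dx_e,\qquad dx_e-(b_e+c_e)\,dr_e. \tag{2}$$

Listing the sources $x_e$ first and the nodes (1) next, we obtain a circuit. Lemma 2 turns it into a POMDP of ambiguity three. We let $\mu$ be concentrated on the source $x_*$, so that $\mathcal R=x_*$.

To define $\pi_0$, pick a line that halves the input register, and set $x_e=2-2^{1-n}$ for its moves 2 and 4. Set all other coordinates to zero. The contents then describe the initial position, with $2^{-n}$ in the input register.

Let $e_0,e_1,\dots$ be the moves of the program's run. Define *corners* $x^{(m)}$, starting from the initial $x$, by increasing $x_{e_m}$ by $b_{e_m}(x^{(m)})$ to get $x^{(m+1)}$. This transfers one register as the table prescribes. The *track* is the union of the half-open *segments* $[x^{(m)},x^{(m+1)})$.

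By the bounds on the handled values, the track lies in $\prod_e[0,C_e]$. Along it, $x_*$ increases to $\rho$. On the track all contents are nonnegative, every register has positive total content, and $Z_i\ge Z_{i'}$ for every counter. Hence $b_e\ge0$ and $c_e\ge0$ there.

**Lemma 3.** *Suppose $x$ lies in segment $m$, and $b_e>0$, $c_e=0$. Then $e=e_m$, with one possible exception: $x=x^{(m)}$, the moves $e_m$ and $e$ are the equal and unequal versions of the same move 3, and $\phi=1$.*

*Proof.* Since $c_e=0$, every register not moved by $e$ has all its content at the place that $e$ prescribes. The moved register has content at $o(e)$, possibly at $o'(e)$, and nowhere else.

If it has content at both, then $x$ is interior to the segment and $e_m$ joins the same two positions as $e$. Thus $e_m=e$. Otherwise $x=x^{(m)}$, and both moves leave the same position. If they differ, they are the two versions of move 3. Were $e$ the equal version, $c_e=0$ would give $Z_i=Z_{i'}$ and hence $e_m=e$. So $e$ is the unequal version, and $h(1-\phi)=0$ with $h=b_e>0$. ∎

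We state the next lemma so that it also applies in Section 5. Step $t$ leads from time $t$ to time $t+1$.

**Lemma 4 (Confinement).** *Consider a sequence of steps from the initial coordinates, in which the gains (1) are nonnegative and $0\le dx_e\le b_e\,dr_e$ for all $e$. Assume:*

> (H) *If $x$ is on the track up to time $t$ and $x_e$ increases in step $t$, then $c_e=0$ at some time $t'\le t$ such that no other entry of $x$ changes between times $t'$ and $t$.*

*Then $x$ stays on the track. A step that starts in segment $m$ changes no entry of $x$ other than $x_{e_m}$, and does not pass $x^{(m+1)}$.*

*Proof.* Assume the assertion for the steps before $t$. Suppose that $x_e$ increases in step $t$, and take $t'$ from (H). Then $b_e>0$ at time $t$. Since $b_e$ decreases with $x_e$, also $b_e>0$ at time $t'$. Let $x$ be in segment $m$ at time $t'$, and apply Lemma 3.

Suppose the exception occurs. Then $e_{m-1}$ is move 2 of a test with $Z_i=Z_{i'}$. Apply (H) to an earlier step that advanced along segment $m-1$. This gives a time $t''<t'$, still in that segment, with $c_{e_{m-1}}=0$. There $h>0$, so $\phi=0$. On the closure of that segment we have $g\le Z_i-\frac32Z_{i'}<0$, so $\phi$ cannot increase between times $t''$ and $t'$. This contradicts $\phi=1$.

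Thus $e=e_m$. Only $x_e$ has changed since time $t'$, and $b_e$ is still positive, so $x$ is still in segment $m$ at time $t$. Finally $dx_e\le b_e$, which is the remaining length of the segment. ∎

*Proof (of Theorem 1).* (a) The last two gains in (2) sum to $-c_e\,dr_e$. On the track, $dx_e>0$ forces $dr_e>0$ and therefore $c_e=0$. So (H) holds with $t'=t$, and Lemma 4 gives $x_*\le\rho$.

(b) On the track, the inequalities from (2) have the following solutions.

| Case | Steps in the cone | Maximal steps |
|---|---|---|
| $b_e>0,\ c_e>0$ | $dx_e=dr_e=0$ | no change |
| $b_e>0,\ c_e=0$ | $dx_e=b_e\,dr_e\ge0$ | $dr_e$ as large as possible |
| $b_e=0,\ c_e>0$ | $dx_e=0,\ dr_e\le0$ | $r_e$ is reset to $0$ |
| $b_e=0,\ c_e=0$ | $dx_e=0$ | $r_e$ arbitrary |

We show by induction that a policy iteration visits only corners, and passes from each to the next within two steps. Suppose it has reached $x^{(m)}$, and let $e=e_m$.

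First, $c_e=0$ after at most one further step. This needs an argument only for the flag terms. In the step that performs move 1 of a test we have $h=0$ and $g<0$, so maximality sets $\phi=0$, as move 2 requires. When the unequal version of move 3 is due, we have $h,g>0$, so one step sets $\phi=1$.

Second, $r_e=0$. Consider the last earlier time at which $b_e=0$, if there is one. In the following step the register enters $o(e)$. If $c_e$ had been zero, the position would have been the end position of $e$, and this step would have reversed $e$. Hence $c_e>0$, and the step reset $r_e$ to zero. From then on, or from time $0$ if there is no such time, $b_e$ has been positive. By the table, $r_e$ could then change only together with $x_e$. But by induction every change of $x_e$ empties $o(e)$. So $r_e$ is still zero.

The maximal step therefore has $dr_e=1$ and $dx_e=b_e$, which is feasible because the track lies in the box. By Lemma 4 it leads to $x^{(m+1)}$. Thus $\mathcal R(\pi_t)$ passes through every $\rho_j$, which proves both claims. ∎

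*Remark 3.* In these runs the maximal gain vector is unique at every step. With ambiguity two, this cannot force an infinite run. The gain vectors at a sensor state form a convex polygon, possibly degenerate. A nonzero maximal nonnegative point inside an edge can be slid along that edge, so it is not unique. A unique one is therefore a vertex, attained by a single action. If no choice of gains ever arises, we may thus keep each row of the policy either at its initial value or deterministic. There are finitely many such policies, and by Lemma 1 the gains eventually vanish.

## 5 Ambiguity Two from Deferred Checks

The third node in (2) forbids moves out of turn. We replace it by a device that permits them but records them permanently. The reward is released only if nothing has been recorded.

*Proof (of Theorem 2).* Use the program that prints $1$ if the given machine halts, and nothing otherwise. Delete the third node in (2).

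For each move $e$, put $F_e=\sum_{e'\ne e}x_{e'}$. Add a sensor state with coordinates $(y_e,\psi_e)\in[0,\sum_{e'}C_{e'}]\times[0,1]$ and two nodes, with gains

$$\chi_e=(F_e-x_e)\,d\psi_e-dy_e,\qquad -\chi_e-c_e\,d\psi_e. \tag{3}$$

The quantity

$$u_e=(1-\psi_e)x_e+\psi_eF_e-y_e$$

is $x_e$ plus the output of the first of these nodes. We start with $\psi_e=0$ and $y_e=x_e$, so that $u_e=0$. If $\psi_e'$ is the value after a step, then the increment of $u_e$ is exactly

$$du_e=\chi_e+(1-\psi_e')\,dx_e+\psi_e'\,dF_e. \tag{4}$$

In an improvement step all three terms are nonnegative.

Finally, add a sensor state with one coordinate $\zeta\in[0,1]$, initially zero, and two nodes with gains

$$d\zeta,\qquad -\Big(1-x_*+\sum_eu_e\Big)\,d\zeta .$$

Lemma 2 gives a POMDP of ambiguity two. We choose $\mu$ so that $\mathcal R=\zeta$.

Suppose that $\zeta$ increases in step $T$ of an improvement sequence. Since $x_*\le1$ and $u_e\ge0$, we have $x_*=1$ and $u_e=0$ for all $e$ at time $T$. Hence all terms of (4) vanish in all earlier steps.

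We verify (H) for these steps. If $x_e$ increases in step $t$, then $\psi_e=1$ at time $t+1$. Let $t'\le t$ be the last time with $\psi_e=0$. Step $t'$ increases $\psi_e$, so the sum of the gains (3) shows that $c_e\le0$ at time $t'$. On the track this means $c_e=0$. In steps $t',\dots,t$ we have $\psi'_e>0$, so $dF_e=0$, and no other entry of $x$ changes. By Lemma 4, $x$ is on the track at time $T$. As $x_*=1$, the machine halts.

Conversely, suppose that the machine halts. We follow the track, performing each move $e$ in four steps:

1. Set $(y_e,\psi_e)=(F_e,1)$. Both gains (3) vanish, since $c_e=0$.
2. Set $r_e=1$ and increase $x_e$ by $b_e$.
3. Set $(y_e,\psi_e)=(x_e,0)$. The gains (3) are $0$ and $c_e\ge0$.
4. Set $r_e=0$. The gains vanish, since now $b_e=0$.

To have $c_e=0$ in the first of these steps, we lower the flag of a test just before move 1, and raise it just before the unequal version of move 3. We saw in Section 4 that (1) allows both changes. All these steps lie in the cones and keep every $u_e$ at zero. After finitely many of them $x_*=1$, and we may set $\zeta=1$. ∎

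## 6 Particular Rules from Linear Codes

Fix a universal counter machine with a set $\Lambda$ of lines and $D$ counters. A line increments a counter, decrements a positive counter, tests a counter for zero, or does nothing. When the simulated Turing machine halts, and only then, the run enters a set of idle *final* lines and cycles there forever. The first line is not final.

By inserting and duplicating lines, we arrange that the two successors of a test are distinct, and that lines carry signs $\tau_q=\pm1$ which alternate along every edge $e=(q,q')$ of the program. Let $\Delta_{e,i}\in\{0,\pm1\}$ be the change of counter $i$ along $e$.

In both constructions a configuration is coded by a nonnegative vector $y\in\mathbb R^N$ with a *unit* $u>0$. The policy stores it through coordinates $x\in[0,1]^N$, each of which is the output of a source, by

$$x=\mathbf 1-By,\qquad By=y+\Big(\sum_jy_j\Big)\mathbf 1 .$$

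Since $B$ is invertible, $y$ is affine in $x$. For both codes the entries of $By$ will lie in $[u,2Nu]$. We start with $u=1/(4N)$, and multiply the unit by $\lambda=1/(8N)$ at each step. Consecutive codes $y,y'$ then give points $x\in(0,1)^N$ and satisfy

$$B(y-y')\ge\tfrac34u\,\mathbf 1. \tag{5}$$

*Proof (of Theorem 3(a)).* Let $N=|\Lambda|+D$, with one entry of $y$ for each line and each counter. A code for line $q$ and counter values $n_i$ has $y_q=u$, all other line entries zero, and

$$y_i=\theta_i4^{-n_i}u,\qquad \theta_i\in[\tfrac34,\tfrac54].$$

For an edge $e=(q,q')$, define the linear map $T_e$ by $(T_ey)_{q'}=\lambda y_q$ and $(T_ey)_i=\lambda4^{-\Delta_{e,i}}y_i$, with all other entries zero. The edge taken by the machine maps a code to a code of the next configuration, with the same $\theta_i$.

If $q$ tests counter $i$, put $t_e=\frac12y_q-y_i$ for its zero edge and $t_e=y_i-\frac12y_q$ for its other edge. For all other lines put $t_e=0$. Let

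$$G_e=\tau_q(3y_q+t_e)+10\sum_{p\in\Lambda\setminus\{q\}}\tau_py_p,\qquad g=\sum_{p\text{ final}}y_p-\sum_{p\text{ not final}}y_p .$$

Consider a code with current line $q$, and let $e$ be the correct edge. If $q$ is a test, then $-\frac34u\le t_e\le-\frac3{16}u$, and the wrong edge has the opposite value. An edge $\tilde e$ leaving another line has $\tau_qG_{\tilde e}\ge10u-\frac54u$. Thus in all cases

$$\tfrac94u\le\tau_qG_e\le3u,\qquad \tau_qG_{\tilde e}\ge\tau_qG_e+\tfrac38u\quad(\tilde e\ne e). \tag{6}$$

Take one sensor state and $A=\{0,1\}^{N+2}$. The marginals of a policy are coordinates $x\in[0,1]^N$ and $r,\zeta\in[0,1]$. The sources have outputs $x_1,\dots,x_N$ and $\delta x_1+(1-\delta)\zeta$. The last of these is $\mathcal R$. For each edge $e=(q,q')$, each $j\le N$ and each sign, add a node with gain

$$G_e\,dr+g\,d\zeta\pm\eta\,\Psi_{e,j},\qquad \Psi_{e,j}=dx_j-\tau_q\,[B(y-T_ey)]_j\,dr. \tag{7}$$

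The constant $\eta>0$ is chosen below. Apply Lemma 2 with a common factor $\sigma\le\delta/8$, and let state $0$ share the sensor state.

Suppose that $y$ is a code with line $q$ and correct edge $e$. Suppose also that $r=(1-\tau_q)/2$, and that $\zeta=0$ unless $q$ is final. The smallest of the gains (7) that belong to $e$ is

$$G_e\,dr+g\,d\zeta-\eta\max_j|\Psi_{e,j}| .$$

This is maximized exactly when

- $r$ goes to the endpoint $(1+\tau_q)/2$;
- $\zeta$ goes to $1$ if $q$ is final, and to $0$ otherwise;
- $dx=|dr|\,B(y-T_ey)$.

By (6), the maximum $\kappa$ lies in $[\frac94u,4u]$.

At this step we have $|\Psi_{\tilde e,j}|\le Ku$ for all edges, where $K$ depends only on the counter machine. Choose $\eta\le1/(4K)$. Then (6) shows that the nodes of the other edges have gain greater than $\kappa$. By (5), the sources and state $0$ have gain at least $\frac34\delta u>\sigma\kappa$. So the max–min value is $\sigma\kappa>0$, and it is attained only by these increments of the coordinates.

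The step replaces $y$ by $T_ey$ and restores our assumptions on $r$ and $\zeta$. The rule therefore simulates the machine. If the machine halts, then eventually $\zeta=1$ and $\mathcal R\ge1-\delta$. Otherwise $\zeta$ stays zero and $\mathcal R\le\delta$.

Now start near an initial policy of this form with all $\theta_i=1$. The sign conditions and comparisons used above are strict, so the same three conditions describe the optimal step at nearby policies. After one step, $r$ and $\zeta$ have their exact values and $y$ is near the next code. The second step has $|dr|=1$ and replaces $y$ by $T_ey$. This vector has a single nonzero line entry, so it is an exact code with $\theta_i$ near $1$. From then on the previous argument applies.

For a given radius, the assertion that the first two steps have positive gains and end in this exact form is a first-order sentence over the reals. A suitable radius can therefore be computed [15]. ∎

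*Remark 4.* Random initialization does not remove the difficulty. Let $\pi_0$ be the center of the neighborhood, and replace each action $a$ by $1+\lfloor L\pi_0(a)\rfloor$ copies. Under a uniformly random policy, the total weights of the copies have a Dirichlet distribution that concentrates at $\pi_0$. For a computable $L$ they lie in the neighborhood with probability at least $0.99$. In this version the POMDP depends on the Turing machine.

*Proof (of Theorem 3(b)).* Now let $y$ consist of one block of length $D+2$ for each line. In a code for line $q$, only block $q$ is nonzero. It equals $(u,k_1,\dots,k_D,\ell)$, with $k_i=2^{-n_i}u$ and $0\le\ell\le2u$.

For an edge $e=(q,q')$, let $T_e$ send block $q$ to block $q'$ by

$$(u,(k_i)_i,\ell)\mapsto\lambda\,\big(u,(2^{-\Delta_{e,i}}k_i)_i,\ell'\big).$$

Here $\ell'=10(u-k_i)$ on the zero edge of a test of counter $i$, $\ell'=2u$ on its other edge, and $\ell'=0$ otherwise. The correct edge maps codes to codes. Let $H_{q'}$ be the linear map that equals $B(I-T_{(q,q')})$ on block $q$ if $(q,q')$ is an edge, and is zero on all other blocks.

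At a code with correct edge $e=(q,q')$ we claim that

$$H_qy=0,\qquad H_{q'}y>H_py\ \text{ in every entry, for all }p\ne q'. \tag{8}$$

If $p$ is not a successor of $q$, this follows from (5). Let $\tilde e$ be the wrong edge of a test. Then $T_{\tilde e}y\ge0$. If $n_i=0$, the entry sum of $T_{\tilde e}y$ exceeds that of $T_ey$ by $2\lambda u$, while the entries of $T_ey$ are at most $\lambda u$. If $n_i\ge1$, the excess is at least $3\lambda u$, and the entries are at most $2\lambda u$. In both cases $B(T_{\tilde e}y-T_ey)\ge\lambda u\mathbf 1$, which proves (8).

Take $A=\{0,1\}\times\Lambda$. For each $j\le N$, take a sensor state with marginals $x_j\in[0,1]$ and $r_j\in\Delta_\Lambda$, and two nodes with gains

$$dx_j,\qquad \sum_p(H_py)_j\,dr_j(p)-dx_j .$$

Add a sensor state with coordinate $\zeta=\mathcal R$, initially zero, and gains $d\zeta$ and $g\,d\zeta$. Here $g$ is the sum of the first entries of the final blocks, minus that of the other blocks. Apply Lemma 2 with $\sigma<1$.

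Suppose $r_j$ is concentrated on the current line $q$. On the cone, the sum of the two gains at sensor state $j$ is

$$(1-\sigma)\,dx_j+\sigma\sum_p(H_py)_j\,dr_j(p)\le(H_{q'}y)_j .$$

By (8), equality holds exactly when $r_j$ moves to $q'$ and $dx_j=(H_{q'}y)_j$. So the sum rule produces the next code. The coordinate $\zeta$ is frozen while $g<0$, and jumps to $1$ once a final line is reached. ∎

## 7 Average Rewards from Restarts

For average rewards, gains are defined by the same formula, with the relative action values in place of $Q^\pi$.

**Corollary 1.** *For every $\varepsilon>0$, Theorems 1–3 hold for the average reward of POMDPs with strictly positive transition probabilities, with all reward values, and optimality, understood up to an additive error $\varepsilon$.*

*Proof.* Let $\nu$ be a rational distribution with full support, and put $\alpha'=\gamma\alpha+(1-\gamma)\nu$. The Bellman equation becomes

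$$V^\pi(w)+\mathcal R^\gamma_\nu(\pi)=\sum_{s,a}\beta(s|w)\pi(a|s)\Big[R(w,a)+\sum_{w'}\alpha'(w'|w,a)V^\pi(w')\Big].$$

This is the average reward evaluation equation for $\alpha'$. Hence the average reward is $\mathcal R^\gamma_\nu(\pi)$, and the relative action values differ from $Q^\pi$ by a constant. All gains, cones and rules are unchanged. As $\nu\to\mu$, we have $\mathcal R^\gamma_\nu\to\mathcal R^\gamma_\mu$ uniformly in $\pi$. ∎

In particular, undecidability persists under the irreducibility and aperiodicity assumption of [12].

## 8 Example

The mechanism of Section 4 can be seen with one register and three places. Take three moves $1\to2\to3\to1$, each with factor $\frac12$ and $C_e=2$. The contents are

$$z_1=1-x_1+\tfrac12x_3,\qquad z_2=\tfrac12x_1-x_2,\qquad z_3=\tfrac12x_2-x_3 .$$

We have $b_i=z_i$ and $c_i=z_{i+2}$, with indices modulo three. The nodes (2) give a POMDP with ten world states and four actions.

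Start with all coordinates zero. Whenever the register is at place $i$, a maximal step transfers it to place $i+1$ and resets $r_{i+1}$, which prepares the next transfer. Every policy iteration therefore produces

$$x=(0,0,0),\quad(1,0,0),\quad(1,\tfrac12,0),\quad(1,\tfrac12,\tfrac14),\quad(\tfrac98,\tfrac12,\tfrac14),\quad\dots$$

Each step strictly increases the value of some world state, and the run never ends. It converges to $x=(\frac87,\frac47,\frac27)$. If $\mu$ is concentrated on the first source, the reward tends to $\frac87$, whereas the optimal reward is $2$.
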